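# How Fast Can a Proximal Conjugate Descent Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal conjugate algorithms combine past forward-backward directions while decreasing an objective $f_1+f_2$, where $\nabla f_1$ is $L$-Lipschitz. We determine the best worst-case speed of all such algorithms, with unlimited memory and arbitrary line or subspace searches. For non-smooth $f_2$, the optimal error after $N$ iterations is exactly that of ISTA, $LR^2/(4N)$, even on the Lasso. Here $R$ bounds the initial distance to a solution. If $\nabla f_2$ is $M$-Lipschitz with $M\ge L$, the optimal error has order $R^2\min\{L/N,\sqrt{LM}/N^2\}$. We attain it with a new algorithm which keeps its iterates slightly above the best value found. Some such restraint is necessary: an algorithm whose every step is at least as good as an ISTA step cannot improve on the order $R^2\min\{L/N,M/N^2\}$.

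**keywords:** composite optimization, conjugate descent, proximal algorithm, lower complexity bounds

## 1 Introduction

Many regularized inverse problems take the form

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ F(x)=f_1(x)+f_2(x), \tag{1}$$

which we study under the following hypotheses.

**Assumption 1.**
- *$f_1$ is convex with an $L$-Lipschitz gradient.*
- *$f_2$ is proper, convex and lower semi-continuous, with an $M$-Lipschitz gradient for some $M\in[L,\infty]$. The value $M=\infty$ means that no differentiability is required.*
- *$F$ is coercive, and the starting point $x_0\in\operatorname{dom}F$ satisfies $\|x_0-x^*\|\le R$ for a minimizer $x^*$. We write $F^*=F(x^*)$.*

Kowalski [12] proposed to solve (1) by a non-linear conjugate gradient scheme built on the forward-backward direction

$$s_\mu(x)=\operatorname{prox}_{\mu f_2}\big(x-\mu\nabla f_1(x)\big)-x .$$

The scheme reads $d_k=s_{1/L}(x_k)+\beta_kd_{k-1}$ and $x_{k+1}=x_k+\alpha_kd_k$, where $d_{-1}=0$ and a line search makes $F$ decrease. When $f_2$ is quadratic, it is a preconditioned conjugate gradient method. Rather than analyze one rule for $\alpha_k$ and $\beta_k$, we keep only the two principles behind the scheme.

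**Definition 1 (Proximal descent).** *A sequence $x_0,\dots,x_N$ is a proximal descent if there are $\mu_k\in(0,1/L]$ such that, for all $k<N$,*

$$x_{k+1}\in x_0+\operatorname{span}\{s_{\mu_0}(x_0),\dots,s_{\mu_k}(x_k)\}\qquad\text{and}\qquad F(x_{k+1})\le F(x_k).$$

*It is greedy if, in addition, $F(x_{k+1})\le F(x_k+s_{1/L}(x_k))$ for all $k<N$.*

How fast can a proximal descent be, and how smooth must $f_2$ be for conjugation to help? Define

$$\mathcal E_N(L,M,R)=\sup\ \inf\ \big(F(x_N)-F^*\big),$$

where the infimum runs over proximal descents and the supremum over all data satisfying Assumption 1, in any dimension. The coefficients may thus be chosen with full knowledge of the problem. We prove that

$$\mathcal E_N(L,\infty,R)=\frac{LR^2}{4N},\qquad \mathcal E_N(L,M,R)\asymp R^2\min\Big\{\frac LN,\frac{\sqrt{LM}}{N^2}\Big\}, \tag{2}$$

where $\asymp$ hides absolute constants. The upper bounds are attained by explicit algorithms. We also prove that greedy descents are slower. For example, when $M=NL$, the optimal error in units of $LR^2$ has order $N^{-1}$ for greedy descents, $N^{-3/2}$ for general descents, and $N^{-2}$ without the descent requirement.

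Section 2 collects the facts we need, and Section 3 reviews related work. The lower bounds are proved in Section 4. Section 5 constructs and analyzes the optimal algorithm.

## 2 Reminder on the forward-backward step

Dividing $F$ by $L$ replaces $(L,M)$ by $(1,M/L)$. Replacing $F$ by $r^2F(\cdot/r)$ multiplies distances by $r$ and errors by $r^2$, and preserves $L$ and $M$. Both operations preserve Definition 1. **We therefore take $L=1$ in all proofs and algorithms.** For a lower bound it suffices to estimate the ratio $(F(x_N)-F^*)/\|x_0-x^*\|^2$.

We write $x(i)$ for the coordinates of $x$, $e_i$ for the canonical basis vectors, and $t_\pm=\max\{\pm t,0\}$.

**Lemma 1.** *Let $0<\mu\le1/L$, $s=s_\mu(x)$ and $p=x+s$. For all $u$,*

$$F(u)\ge F(p)+\frac1\mu\langle s,x-u\rangle+\frac1{2\mu}\|s\|^2. \tag{3}$$

*In particular, $F(x)-F(p)\ge\|s\|^2/(2\mu)$ and $\|p-x^*\|\le\|x-x^*\|$. If $M<\infty$, then*

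$$F(x)-F(p)\le\Big(\frac1\mu+\frac M2\Big)\|s\|^2. \tag{4}$$

*Proof.* Inequality (3) is [3, Lemma 2.3]. Its two consequences follow with $u=x$ and $u=x^*$. For (4), add the inequalities

$$f_1(x)\le f_1(p)-\langle\nabla f_1(x),s\rangle,\qquad f_2(x)\le f_2(p)-\langle\nabla f_2(p),s\rangle+\tfrac M2\|s\|^2,$$

and use $\nabla f_1(x)+\nabla f_2(p)=-s/\mu$. ∎

We also use standard properties of the Moreau envelope [1]. Let $\Phi$ be proper, convex, lower semi-continuous and coercive. Then $F(x)=\min_q\{\Phi(q)+\frac M2\|x-q\|^2\}$ is convex and coercive, and has an $M$-Lipschitz gradient. It has the same minimum and minimizers as $\Phi$, and

$$\operatorname{prox}_{\mu F}(x)-x=\frac\mu\tau\big(\operatorname{prox}_{\tau\Phi}(x)-x\big),\qquad \tau=\mu+\frac1M. \tag{5}$$

## 3 State of the art

We first discuss smooth problems, where descent costs nothing, and then turn to composite ones.

### 3.1 Conjugate and subspace descent

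When $f_2=0$, Definition 1 describes descents in the span of past gradients. For each $N$, there is a positive definite quadratic with $L$-Lipschitz gradient on which every gradient-span sequence satisfies [17, Theorem 2.1.7]

$$F(x_N)-F^*\ge\frac{3L\|x_0-x^*\|^2}{32(N+1)^2}. \tag{6}$$

Nemirovski's subspace method and its extension SESOP attain this order [15], and minimization over the whole span is exactly optimal [7]. Applied to $\nabla F$, these methods solve (1) with error $O(MR^2/N^2)$.

Negative results are known for particular conjugate parameters [6, 16] and, under strong convexity, for subspace methods with a prescribed memory [13]. They concern what an algorithm remembers, whereas our bounds allow the entire span.

### 3.2 Forward-backward algorithms

ISTA is the greedy proximal descent $x_{k+1}=x_k+s_{1/L}(x_k)$. It satisfies $F(x_N)-F^*\le LR^2/(2N)$ [3, Theorem 3.1]. Teboulle and Vaisbourd [18] proved the tight form

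$$F(x_N)-F^*\le\frac{LR^2}{4N}. \tag{7}$$

FISTA [3] has error $O(LR^2/N^2)$ for every $M$, and OptISTA [11] matches the exact lower bound for unrestricted gradient and proximal calls. Neither is a proximal descent. Nor is monotone FISTA [2], which evaluates the forward-backward map at auxiliary points where $F$ need not decrease.

### 3.3 Algorithms combining both ideas

Definition 1 covers the algorithm of [12] and the recent three-term method of Hamana and Narushima [10], run with proximal steps at most $1/L$. It also covers SSF-SESOP [8], which minimizes $F$ over the forward-backward direction and several previous steps.

The closest earlier question is due to Zibulevsky [19, Section 3]. Having seen SSF-SESOP outperform FISTA numerically, he expressed the hope that it has the same worst-case complexity. Theorem 1 below rules this out. To our knowledge, neither the optimal speed of the whole class nor its dependence on $M$ has been studied.

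## 4 Lower bounds for a general proximal descent

As in the classical constructions [16, 17], we arrange that each iteration reveals little of the space. Here the obstruction is a sequence of steep walls, related to the jamming of feasible direction methods. A descent cannot go far through one wall, so it cannot discover the following ones.

### 4.1 The Lasso

**Theorem 1.** *For every $N\ge1$ and $\eta>0$, there are a Lasso problem $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ and a starting point, satisfying Assumption 1 with $M=\infty$, for which every proximal descent has*

$$F(x_N)-F^*\ge(1-\eta)\frac{LR^2}{4N}.$$

*This remains true if descent is weakened to $F(x_k)\le F(x_0)$ for all $k$. Together with (7), it gives $\mathcal E_N(L,\infty,R)=LR^2/(4N)$.*

*Proof.* Work in $\mathbb R^{N+1}$ and fix $0<\delta<1/3$. Put $t_i=i(1+\delta)$ for $0\le i\le N$, and $t_{N+1}=2N$. Let

$$w=(\delta,\dots,\delta,1),\qquad x_0(i)=t_iw(i),\qquad\sigma=\frac\delta{2N},$$

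and choose $\lambda$ with $(2\lambda-1)\delta^2\ge\langle w,x_0\rangle$. Define

$$f_1(x)=\frac\sigma2\|x-x_0\|^2+\langle w-\lambda\mathbf 1,x\rangle,\qquad f_2(x)=\lambda\|x\|_1.$$

Up to an additive constant, this is a Lasso problem with $A=\sqrt\sigma I$. We have

$$F(x)=\frac\sigma2\|x-x_0\|^2+\sum_i\big(w(i)x(i)+2\lambda x(i)_-\big).$$

The $i$-th summand is at least $(2\lambda-1)x(i)_-$, and $F(x_0)=\langle w,x_0\rangle$. Hence $F(x)\le F(x_0)$ implies $x(i)\ge-\delta^2$ for all $i$.

Let $E_0=\{0\}$ and $E_k=\operatorname{span}\{w,e_1,\dots,e_{k-1}\}$. Suppose that $x\in x_0+E_k$ with $k\le N$, and that $F(x)\le F(x_0)$. Then there is $t$ such that

$$x(i)=(t_i-t)w(i)\quad\text{for all } i\ge\max\{k,1\},\qquad t\le t_k+\delta. \tag{8}$$

For $k=0$ take $t=0$. For $k\ge1$, the bound on $t$ is the inequality $x(k)\ge-\delta^2$.

Let $k<N$, $i>k$ and $\mu\le1$. The $i$-th coordinate of $x-\mu\nabla f_1(x)$ is

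$$\big(t_i-(1-\mu\sigma)t-\mu\big)w(i)+\mu\lambda.$$

It is at least $\mu\lambda$, because $(1-\mu\sigma)t+\mu\le t_{k+1}\le t_i$. After soft-thresholding, the $i$-th coordinate of $s_\mu(x)$ is therefore $-\mu(1-\sigma t)w(i)$. Thus $s_\mu(x)\in E_{k+1}$. By induction $x_N\in x_0+E_N$, and (8) gives $x_N(N+1)\ge N-(N+1)\delta$.

Finally,

$$F(x)-F(0)=\sum_i\Big(\frac\sigma2x(i)^2+(1-\sigma t_i)w(i)x(i)+2\lambda x(i)_-\Big)$$

is a sum of non-negative terms. Hence $x^*=0$ and $F(x_N)-F^*\ge(1-\delta)(N-(N+1)\delta)$. As $\delta\to0$, this bound tends to $N$, while $\|x_0\|^2\to4N^2$. ∎

### 4.2 The smooth case

If the walls have finite curvature, a descent can pass several at once. It pays for the overshoot by staying above the lowest value within its reach. Our next construction repeatedly forces it to give up this reserve. We take a maximum of shifted blocks and smooth it by infimal convolution, following [9, 16]. The new feature is that a block can only be discovered from a point whose value is nearly as low as that block.

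**Theorem 2.** *For all $N\ge1$ and $L\le M<\infty$,*

$$\mathcal E_N(L,M,R)\ge10^{-5}R^2\min\Big\{\frac LN,\frac{\sqrt{LM}}{N^2}\Big\}.$$

Fix integers $n\ge2$ and $B\ge1$ with $M\ge20n^2$. On $\mathbb R^{n+1}$, with coordinates indexed by $0,\dots,n$, define

$$w=(\sqrt n,1,\dots,1),\qquad W=\{u:\ u(i)\le4i\ \text{ for }1\le i\le n\},$$

$$\varphi(u)=\max\big\{-\langle w,u\rangle,\ g_0(u),\dots,g_n(u)\big\},$$

where

$$g_0(u)=u(0)-96Bn^2,\qquad g_i(u)=n\,u(i)-14n^2\quad(1\le i\le n).$$

The function $\varphi$ is convex, coercive and $n$-Lipschitz, and $\varphi(0)=0$. We call the constraints defining $W$ the *walls*.

For $x=(x^1,\dots,x^B)\in(\mathbb R^{n+1})^B$, set

$$H_b=16n^2(2B-b),\qquad\Psi(x)=\max\Big\{0,\ \max_{1\le b\le B}\big(H_b+\varphi(x^b)\big)\Big\}.$$

Let $\Phi$ equal $\Psi$ on $W^B$ and $+\infty$ elsewhere. Our problem is

$$x_0=0,\qquad f_1=0,\qquad f_2(x)=F(x)=\min_q\Big\{\Phi(q)+\frac M2\|x-q\|^2\Big\}.$$

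Put $E_0=\{0\}$ and $E_j=\operatorname{span}\{w,e_1,\dots,e_{j-1}\}$, so that $E_{n+1}=\mathbb R^{n+1}$. For $r=(b-1)(n+1)+j$ with $0\le j\le n+1$, let

$$V_r=(\mathbb R^{n+1})^{b-1}\times E_j\times\{0\}^{B-b}.$$

This consistently defines an increasing chain of subspaces.

**Lemma 2.** *Let $r=(b-1)(n+1)+j$ with $1\le b\le B$ and $0\le j\le n$. Let $x\in V_r$ and $0<\mu\le1$.*

1. *If $j=0$, or if $F(x)\le H_b+2n^2$, then $s_\mu(x)\in V_{r+1}$.*
2. *If $j=0$ and $s_\mu(x)\notin V_r$, then $F(x)\le H_b+2n^2$.*

*Proof.* Put $u=x^b$. There is $t$ such that $u(0)=\sqrt n\,t$ and $u(i)=t$ for $i\ge\max\{j,1\}$. We first show that, under the hypothesis of part 1,

$$t\le4j+1. \tag{9}$$

If $j=0$, then $t=0$. Otherwise, write $F(x)=\Psi(\hat x)+\frac M2\delta^2$, with $\hat x\in W^B$ and $\delta=\|x-\hat x\|$. Then $t=u(j)\le4j+\delta$, and so

$$\langle w,\hat x^b\rangle\le nt+\sqrt n\,\delta+2n(n+1)\le7n^2+2n\delta.$$

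Therefore

$$H_b+2n^2\ge F(x)\ge H_b-7n^2-2n\delta+10n^2\delta^2.$$

Since $2n\le n^2$, we get $10\delta^2-\delta\le9$. Hence $\delta\le1$, which proves (9).

By (5), $s_\mu(x)$ is a positive multiple of $q-x$, where $q=\operatorname{prox}_{\tau\Phi}(x)$ and $\tau\le2$. The optimality condition is $x-q\in\tau\partial\Psi(q)+N_{W^B}(q)$, where $N_{W^B}$ denotes the normal cone. In block $b$, it reads

$$v:=q^b=u+\alpha w-\sum_{i=0}^n\beta_ie_i,\qquad0\le\alpha\le2,\quad\beta_i\ge0.$$

Here $\alpha>0$ requires $\Psi(q)=H_b-\langle w,v\rangle$. Likewise, $\beta_i>0$ requires that $g_i(v)=\varphi(v)$, or that $i\ge1$ and $v(i)=4i$.

By (9), we have $v(0)\le\sqrt n(4n+3)$, and $v(i)\le4j+3<4i$ for $i>j$. As $v\in W$,

$$\langle w,v\rangle\le n(4n+3)+2n(n+1)\le9n^2,\qquad g_i(v)\le-10n^2\quad(0\le i\le n).$$

Thus no $g_i$ attains the maximum in $\varphi(v)$. It follows that $\beta_0=0$ and $\beta_i=0$ for $i>j$, so $v-u\in E_{j+1}$.

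For $b'>b$, we have $H_{b'}+\varphi(0)\le H_b-16n^2<H_b+\varphi(v)$. Replacing $q^{b'}$ by $x^{b'}=0$ therefore does not increase $\Phi(q)$. It would bring $q$ closer to $x$ if $q^{b'}\neq0$, so $q^{b'}=0$. This proves part 1.

In part 2, we have $v=\alpha w$ with $\alpha>0$, and hence $\Psi(q)\le H_b$. For $b'<b$ and $i\ge1$, the inequality $H_{b'}+g_i(q^{b'})\le H_b$ gives $q^{b'}(i)\le-2n$. No wall of any block is then active at $q$. Consequently $x-q\in\tau\partial\Psi(q)$, and $\|x-q\|\le2n$.

It follows that $x^{b'}(i)\le0$ for $b'<b$ and $i\ge1$. The other blocks of $x$ vanish, so $x\in W^B$. We conclude that

$$F(x)\le\Psi(x)\le\Psi(q)+n\|x-q\|\le H_b+2n^2.\qquad∎$$

*Proof of Theorem 2.* If $M<80$, take $f_2=0$ and apply (6). Otherwise, use the construction above with

$$n=\min\big\{N+1,\lfloor\sqrt{M/20}\rfloor\big\}\ge2,\qquad B=\Big\lceil\frac N{n+1}\Big\rceil+1\le\frac{5N}n.$$

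Given a proximal descent, let $r_k$ be the least $r$ such that $V_r$ contains its first $k$ directions. Then $r_0=0$ and $x_k\in V_{r_k}$. We prove by induction that $r_{k+1}\le r_k+1$ for $k<N$.

Write $r_k=(b-1)(n+1)+j$ with $0\le j\le n$. If $j=0$, part 1 of Lemma 2 applies. If $j\ge1$, the induction hypothesis provides $i<k$ with $r_i=(b-1)(n+1)<r_{i+1}$. Descent and part 2 give

$$F(x_k)\le F(x_i)\le H_b+2n^2,$$

so part 1 applies again.

Thus $x_N\in V_N$, and its last block is zero. Since $\Phi(q)\ge H_B-\sqrt{2n}\,\|q-x_N\|$ for all $q$, we obtain

$$F(x_N)\ge H_B-\frac nM\ge15Bn^2.$$

Let every block of $x^*$ equal $u^*=(64Bn^{3/2},-32Bn,\dots,-32Bn)$. Then $u^*\in W$ and $\varphi(u^*)\le-32Bn^2$, so $x^*$ is a minimizer and $F^*=0$. Moreover $\|x^*\|^2=5120B^3n^3$. Hence

$$\frac{F(x_N)-F^*}{\|x_0-x^*\|^2}\ge\frac3{1024B^2n}\ge\frac n{10^4N^2}.$$

It remains to note that $n\ge\min\{N,\sqrt M\}/9$. ∎

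### 4.3 Greedy descents

Exact minimization over a search space containing $s_{1/L}(x_k)$ is greedy. This includes the joint optimization of $\alpha_k$ and $\beta_k$ at each conjugate step. A single block of walls is enough to slow down all such methods.

**Theorem 3.** *For all $N\ge1$ and $L\le M<\infty$, there is a problem satisfying Assumption 1 on which every greedy proximal descent has*

$$F(x_N)-F^*\ge\frac{R^2}{288}\min\Big\{\frac LN,\frac M{43N^2}\Big\}.$$

*Proof.* Let $n=12N$, $h=\max\{1,43N/M\}$ and $x_0=0\in\mathbb R^n$. Take

$$f_1(x)=-\sum_{i=1}^nx(i),\qquad f_2(x)=\frac M2\sum_{i=1}^n\big(x(i)-hi\big)_+^2.$$

The minimizer is given by $x^*(i)=hi+1/M$. We have $F(x)-F^*=\sum_i\psi(x(i)-x^*(i))$, where $\psi(y)=My^2/2$ for $y\ge-1/M$, and $\psi(y)=|y|-1/(2M)$ otherwise. In particular,

$$\psi(y)\ge|y|-\tfrac12,\qquad F(x_0)-F^*\le hn^2,\qquad\|x^*\|^2\le h^2n^3.$$

For $0\le j<n$, let $U_j=\{x:x(j+1)=\dots=x(n)\}$. Let $j_k$ be the least $j$ such that $U_j$ contains $s_\mu(x_i)$ for all $i<k$ and all $\mu\in(0,1]$. Then $j_0=0$ and $x_k\in U_{j_k}$. Put $m_k=j_{k+1}-j_k$.

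Suppose that $m_k\ge4$, and let $t$ be the common value of $x_k(i)$ for $i>j_k$. For such an $i$, the $i$-th coordinate of $s_\mu(x_k)$ equals $\mu$ whenever $t+1\le hi$. The minimality of $j_{k+1}$ therefore forces $t+1>hj_{k+1}$, so

$$t-x^*(j_k+1)\ge h(m_k-3).$$

An ISTA step from $x_k$ divides this difference by $1+M\ge2$. By separability, it increases none of the other terms of $F$. Greediness then gives, for every $k$,

$$F(x_k)-F(x_{k+1})\ge\tfrac38Mh^2(m_k-3)_+^2.$$

Summing over $k$ and applying the Cauchy–Schwarz inequality, we find

$$j_N\le3N+\sum_{k<N}(m_k-3)_+\le3N+n\sqrt{\frac{8N}{3Mh}}\le6N.$$

The last $6N$ coordinates of $x_N$ are thus equal. Grouping them in $3N$ pairs $(i,i+3N)$ gives

$$F(x_N)-F^*\ge3N(3Nh-1)\ge6hN^2\ge\frac{\|x^*\|^2}{288hN}.\qquad∎$$

## 5 An optimal proximal descent algorithm

We now match Theorem 2. We describe a stage which halves a bound on the error, count its iterations, and then chain the stages. Throughout, $L=1\le M<\infty$.

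### 5.1 The algorithm

A stage has a real parameter $n\ge16\sqrt M$. Set

$$\varepsilon=\frac{\sqrt MR^2}{n^2},\qquad\rho=\frac{MR^2}{n^3},\qquad\text{so that}\qquad\frac{\varepsilon^2}\rho=\frac{R^2}n,\qquad\frac\varepsilon n\le\rho\le\frac\varepsilon{16}. \tag{10}$$

The stage maintains a point $a$ of low value, an estimate $z$ of $x^*$, a centre $c$ and a level $\ell$. It computes directions only at points of value $\ell$. We call $\ell-F(a)$ the *reserve*, and say that it is *full* when it equals $\rho$.

**Algorithm 1 (One stage of descent with a reserve).** *Initialization: given $a$, set $\ell=F(a)$ and $c=z=x_0$. Repeat $\lfloor1000n\rfloor$ times:*

1. *If $F(z)\le\ell$, restart: set $a=z$, $c=z$ and $\ell=F(z)$.*
2. *Find $\theta\in[0,1]$ such that $x=a+\theta(z-a)$ satisfies $F(x)=\ell$.*
3. *If the reserve is full and $\theta\le1/n$, set $\mu=1/M$ (a short iteration). Otherwise set $\mu=1$ (a long iteration). Compute $s=s_\mu(x)$ and $p=x+s$.*
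4. *If $F(a)-F(p)\ge\|s\|^2/(4\mu)$, set $a=p$ and $\ell=\min\{\ell,F(p)+\rho\}$ (a serious iteration). Otherwise keep $a$ and $\ell$ (a null iteration).*
5. *Let $z^+$ be the projection of $c$ onto*
$$Q=\Big\{u:\ \langle u-z,z-c\rangle\ge0,\quad\langle s,u-x\rangle\ge\mu\varepsilon+\tfrac12\|s\|^2\Big\}.$$
*If $Q$ is empty or $\|z^+-x_0\|>2R$, leave the loop. Otherwise set $z=z^+$.*

*Return the point $p$ of lowest value computed during the stage.*

The level never increases, and the reserve stays in $[0,\rho]$. After step 1 we have $F(a)\le\ell\le F(z)$, so step 2 is well defined.

The optimality conditions in step 5 give $z^+-c=\alpha s+\beta(z-c)$ for some scalars $\alpha$ and $\beta$. The vector $z-c$ is thus updated like a conjugate direction. All points remain in $x_0$ plus the span of the computed directions, provided the input does.

Step 5 is Haugazeau's projection (see [1]). Serious and null iterations come from bundle methods, and the coupling of $a$ and $z$ is that of accelerated level methods [14]. The estimate for short iterations follows the same principle as ball-oracle acceleration [5]. The new ingredients are the reserve and the argument which pays for rebuilding it after each restart.

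### 5.2 Analysis of one stage

**Proposition 1.** *Suppose that the input satisfies $F(a)-F^*\le2\varepsilon$ and $\|a-x^*\|\le3R$. Then the output $a'$ satisfies $F(a')-F^*\le\varepsilon$ and $\|a'-x^*\|\le3R$.*

*Proof.* Every accepted $z$ lies within $3R$ of $x^*$. By convexity and Lemma 1, so do all the points $a$, $x$ and $p$. This proves the second assertion.

Suppose, for a contradiction, that every computed $p$ has $F(p)>F^*+\varepsilon$.

*Step 1: two budgets.* By (3), $x^*$ satisfies the second inequality defining $Q$. In particular, $s\ne0$. It also satisfies the first one, by induction: this is trivial when $z=c$, and the projection property carries it from $z$ to $z^+$. Consequently, with $\zeta=\|z^+-z\|$,

$$\|z^+-x^*\|^2+\|z^+-c\|^2\le\|c-x^*\|^2,\qquad\|z^+-c\|^2\ge\|z-c\|^2+\zeta^2.$$

Hence $\|z^+-x^*\|\le R$ throughout, and the loop is never left early.

The restarts divide the stage into *cycles*, in each of which $c$ is fixed. Let $D_e$ be the final value of $\|z-c\|$ in cycle $e$, which is also the largest. Each new centre is the last $z$ of the preceding cycle, so

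$$\sum_{\text{iterations}}\zeta^2\le\sum_eD_e^2\le R^2. \tag{11}$$

Moreover, $\ell\ge F(p)>F^*+\varepsilon$ after each iteration. The total decrease of $\ell$ is therefore less than $\varepsilon$.

Call an iteration *productive* if $\zeta^2\ge R^2/(22n)$, or if its step 4 lowers $\ell$ by at least $\varepsilon/(5n)$. There are at most $27n$ productive iterations.

*Step 2: a coupling inequality.* Let $\Delta=F(a)-F(p)$, evaluated before step 4. Inequality (3) with $u=a$, and the inclusion $z^+\in Q$, give respectively

$$\theta\langle s,z-a\rangle\le\mu\Delta-\tfrac12\|s\|^2,\qquad\|s\|\zeta+(1-\theta)\langle s,z-a\rangle\ge\mu\varepsilon+\tfrac12\|s\|^2.$$

Multiplying the second by $\theta$ and using the first, we obtain

$$\theta\|s\|\zeta+(1-\theta)\mu\Delta\ge\theta\mu\varepsilon+\tfrac12\|s\|^2. \tag{12}$$

In a short iteration the reserve is full, so (4) also gives

$$\rho+\Delta=F(x)-F(p)\le\tfrac32M\|s\|^2. \tag{13}$$

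*Step 3: null iterations are productive.* Here $\mu\Delta<\|s\|^2/4$. Thus (12) implies $\theta>0$ and $\|s\|\zeta\ge\mu\varepsilon$.

In a long null iteration,

$$\tfrac12\|s\|^2\le F(x)-F(p)\le\rho+\Delta\le\rho+\tfrac14\|s\|^2.$$

Hence $\|s\|^2\le4\rho$, and $\zeta^2\ge\varepsilon^2/(4\rho)=R^2/(4n)$.

In a short null iteration, we have $-\mu\Delta\ge-\|s\|^2/4$ and, by (13), $-\mu\Delta\ge\rho/M-\frac32\|s\|^2$. Averaging with weights $9/10$ and $1/10$ gives $-\mu\Delta\ge\rho/(10M)-\frac38\|s\|^2$. By (12),

$$\theta\|s\|\zeta\ge\frac{\|s\|^2}8+\frac{(1-\theta)\rho}{10M}\ge\|s\|\sqrt{\frac{(1-\theta)\rho}{20M}}.$$

Since $\theta\le1/n\le1/16$ and $\rho/M=R^2/n^3$, we get $\zeta^2\ge R^2/(22n)$.

*Step 4: serious iterations with a full reserve are productive.* Such an iteration lowers $\ell$ by exactly $\Delta$. If it is short, (13) gives $\rho+\Delta\le6\Delta$, so $\Delta\ge\rho/5\ge\varepsilon/(5n)$.

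If it is long, then $\theta>1/n$, and (12) gives $\|s\|\zeta+n\Delta\ge\varepsilon$. Suppose that $\Delta<\varepsilon/(5n)$. As $\|s\|^2\le4\Delta$,

$$\zeta^2\ge\frac{(4\varepsilon/5)^2}{4\Delta}\ge\frac45n\varepsilon\ge\frac{4R^2}{5n}.$$

*Step 5: the cost of rebuilding the reserve.* Fix a cycle $e$. Its reserve starts at zero, never decreases, and stays full once it is full. Consider the serious iterations of this cycle whose reserve is not yet full at step 3. They are long, they are the first serious iterations of the cycle, and only the last of them can lower $\ell$.

Discard that last one if it lowers $\ell$ by at least $\rho$, since it is then productive. Let $m_e$ be the number that remain. Together they lower $F(a)$ by at most $2\rho$. Summing over them, we get

$$\sum\|s\|^2\le8\rho,\qquad S:=\sum\|s\|\le\sqrt{8m_e\rho}.$$

Let $D'_e$ be the maximum of $D_e$ and the value of $\|a-c\|$ at the start of the cycle. We have $D'_e\le4R$ in the first cycle, and $D'_e=D_e$ in the others.

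Within a cycle, $a$ changes only at serious iterations, where it becomes $x+s$. Also $\|x-c\|\le\max\{\|a-c\|,D_e\}$. By induction, $\|x-c\|\le D'_e+S$ at each of the $m_e$ iterations. Since $z^+\in Q$, each of them satisfies

$$\varepsilon\le\|s\|\,\|z^+-x\|\le\|s\|\,(D_e+D'_e+S).$$

Summing, and using $S^2\le8m_e\rho\le m_e\varepsilon/2$, we find

$$\frac{m_e\varepsilon}2\le\sqrt{8m_e\rho}\,(D_e+D'_e),\qquad\text{hence}\qquad m_e\le\frac{32n(D_e+D'_e)^2}{R^2}.$$

By (11), $\sum_em_e\le32n(25+4)=928n$.

Every iteration is productive or is counted in some $m_e$. The stage therefore has at most $955n<\lfloor1000n\rfloor$ iterations, which is a contradiction. ∎

### 5.3 Speed of convergence

**Algorithm 2 (Descent with a reserve).** *Let $n_j=16\sqrt M\,2^{j/2}$.*

1. *Run $\lceil4n_0\rceil$ iterations of ISTA from $x_0$, and call the result $a$.*
2. *For $j=0,1,\dots$, replace $a$ by the output of Algorithm 1 with parameter $n_j$.*

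The points at which directions are computed, followed by the last output, form a proximal descent. Indeed, their values do not increase within a stage. Since $F(p)\le F(x)$, the output of a stage is no higher than any of them, and its value is the initial level of the next stage.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $N\ge1$, and let Assumption 1 hold with $M<\infty$. If $N<56000\sqrt{M/L}$, run ISTA. Otherwise run Algorithm 2, stopped after a suitable stage. This produces a proximal descent with*

$$F(x_N)-F^*\le CR^2\min\Big\{\frac LN,\frac{\sqrt{LM}}{N^2}\Big\}.$$

*Together with Theorems 1 and 2, this proves (2).*

*Proof.* If $N<56000\sqrt M=3500n_0$, the ISTA bound $R^2/(2N)$ already has the required form.

Otherwise, put $\varepsilon_j=\sqrt MR^2/n_j^2$, so that $\varepsilon_j=2\varepsilon_{j+1}$. After the ISTA phase, $F(a)-F^*\le R^2/(8n_0)=2\varepsilon_0$ and $\|a-x^*\|\le R$. By Proposition 1 and induction, the output of stage $j$ has error at most $\varepsilon_j$. The number of directions computed by then is at most

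$$5n_0+1000\sum_{i\le j}n_i\le3500n_j.$$

Stop after the largest $j$ with $3500n_j\le N$, and repeat its output up to index $N$. Then $n_j\ge N/5000$, so the error is at most $5000^2\sqrt MR^2/N^2$. Finally, $\sqrt M/N^2\le1/N$ in this regime. ∎

### 5.4 Remarks on the step sizes

**Remark 1.** In the hard instances with walls, $f_1$ is affine or nearly so, and $L$ acts through the bound on $\mu_k$. To make $L$ the best Lipschitz constant of $\nabla f_1$, add a coordinate $\xi$, started at zero, and a term $L\xi^2/2$.

If proximal steps up to some $\bar\mu>1/L$ are allowed, Theorems 1 and 2 apply with $1/\bar\mu$ in place of $L$. The usual range $\mu_k<2/L$ therefore changes only their constants. Unbounded proximal steps are not covered. Without the descent requirement, they are known to accelerate ISTA [4].

**Remark 2.** We count forward-backward evaluations only, and we have not tried to optimize the constants in Theorems 2 to 4. Algorithm 2 uses the bounds $L$, $M$ and $R$, and one exact line search per iteration. Its objective values may stay constant over several iterations.

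It also uses two proximal steps, $1/L$ and $1/M$. We do not know whether the order $\sqrt{LM}R^2/N^2$ can be reached with the step $1/L$ alone, or with the two-term recurrence of [12].
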